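# Sharp Duality Gaps of the Quadratic Approach to Nonconvex Linear-Quadratic Infinite Horizon Control Problems

Claude

*Autonomous unpublished manuscript*

**Summary.** Pickenhain and Lykina bound the value of an infinite horizon control problem from below by a dual problem whose variables are quadratic functions of the state. We ask how far this bound can lie from the true value. We consider linear dynamics in $\mathbb R^n$, a quadratic integrand that is convex in the control, a compact convex symmetric control set $U$, and a discount rate that dominates the growth of the state. If $V$ is the value function, the duality gap is at most $(n-1)|V(0)|$. Among problems with time-dependent coefficients the factor $n-1$ is optimal for every $U$, and it stays optimal when polynomials of any fixed degree are admitted in the dual problem. If the integrand is a negative semidefinite form in the state alone, we determine the worst ratio of the dual to the primal value for every $n$ and $U$, again for time-dependent coefficients. For boxes and balls it equals $1,\ \pi^2/8,\ 4/3,\dots$ for $n=1,2,3,\dots$, with limit $\pi/2$. Its supremum over all $U$ is asymptotic to $n/(2\ln n)$.

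## 1 Introduction

In the duality concept of Klötzler [7], every solution of a Hamilton–Jacobi inequality gives a lower bound for the value of a control problem. Pickenhain and Lykina [14] carried this concept over to the infinite horizon. They took a weighted Sobolev space as the state space and quadratic functions of the state as dual variables, proved weak duality, and derived sufficiency conditions from the case in which the two values agree. For a nonconvex problem the values need not agree, and one would like to know what the dual bound is then worth.

Most known results concern larger classes of dual variables. Under suitable hypotheses there is no gap if all smooth functions are admitted, see Vinter [20]. Polynomials of growing degree were introduced by Lasserre, Henrion, Prieur and Trélat [9], and rates of convergence for a fixed discounted problem on a compact state set were obtained in [8, 17]. These rates involve constants that depend on the problem, so they give no uniform guarantee at a fixed degree.

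Such guarantees are known for semidefinite relaxations of static problems. For the maximum of a positive semidefinite form over a cube the ratio is at most $\pi/2$, see Rietz [16] and Nesterov [13]. For indefinite forms the bound grows logarithmically with the number of constraints [12], and so becomes void in continuous time. Related estimates in system theory are due to Megretski [11] and to Ben-Tal and Nemirovski [3]. Sharper constants under a rank constraint were found by Briët, Buhrman and Toner [5] and by Briët, de Oliveira Filho and Vallentin [6]. The role of type and cotype for general convex bodies was studied by Bhattiprolu, Lee and Naor [4].

In this paper we determine the worst gap of the dual problem of [14] for linear-quadratic problems with a symmetric control constraint. The assumptions are stated in section 2. In section 3 we show that the dual value is bounded below by the value of a control problem for $n\times n$ matrices, with equality for the initial state $0$. Thus the dynamics itself imposes a rank constraint, and the gap is governed by the state dimension. Section 4 treats indefinite integrands. For the initial state $0$ the worst ratio of the two values is exactly $n$, and no fixed polynomial degree improves it. Section 5 gives the exact worst ratio for negative semidefinite integrands in the state. The extremal problems have time-dependent coefficients. A closing example shows that the ratios $\pi^2/8$ and $\pi/2$ are also approached by autonomous problems.

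## 2 Problem Formulation

Let $\Omega=[0,\infty)$, $\nu(t)=e^{-\rho t}$ with $\rho>0$, $2\le p<\infty$ and $1/p+1/q=1$. The space $L_{p,\nu}$ consists of the functions with $\int_\Omega|x|^p\nu\,dt<\infty$. The space $W^1_{p,\nu}$ consists of the locally absolutely continuous functions with $x,\dot x\in L_{p,\nu}$. Problem $(P_\infty)$ is to minimize

$$J(x,u)=\int_0^\infty f(t,x(t),u(t))\,\nu(t)\,dt,\qquad f(t,\xi,v)=\xi^TF(t)\xi+2\xi^TN(t)v+v^TR(t)v,\tag{1}$$

over all $(x,u)\in W^{1,n}_{p,\nu}\times L^r_{p,\nu}$ with

$$\dot x(t)=A(t)x(t)+B(t)u(t),\quad u(t)\in U\quad\text{a.e.},\qquad x(0)=x_0.\tag{2}$$

The following assumptions hold throughout.

- **(A1)** The matrices $A,B,F,N,R$ are bounded and continuous, $F$ and $R$ are symmetric, and $R\succeq0$.
- **(A2)** The set $U\subset\mathbb R^r$ is compact and convex, and $U=-U\ne\{0\}$.
- **(A3)** The transition matrix of $A$ satisfies $|\Phi(t,s)|\le Ce^{\alpha(t-s)}$ for $t\ge s$, where $0<\alpha<\rho/p$.

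Every solution of (2) then satisfies $|x|+|\dot x|\le Ce^{\alpha t}$. Hence it is admissible, and the integral in (1) converges absolutely. We write $V(x_0)=\inf(P_\infty)$ and note that $V(0)\le0$.

For matrices we put $\langle X,Z\rangle=\operatorname{tr}X^TZ$ and $|X|^2=\langle X,X\rangle$. The support function of a set $W$ is $h_W$. By $d\theta$ we denote the uniform probability measure on the unit sphere of $\mathbb R^n$, and by $g$ a standard Gaussian vector in $\mathbb R^n$.

### 2.1 The Dual Problems

Let $Y$ be the set of all functions

$$S(t,\xi)=a(t)+y(t)^T\xi+\tfrac12\xi^TQ(t)\xi,\qquad a\in W^1_1,\quad y\in W^{1,n}_{q,\nu^{1-q}},\quad Q=Q^T,\quad |Q|+|\dot Q|\le C\nu,$$

such that, for almost all $t$,

$$\partial_tS(t,\xi)+\partial_\xi S(t,\xi)\,(A(t)\xi+B(t)v)\le\nu(t)f(t,\xi,v)\quad\text{for all }\xi\in\mathbb R^n,\ v\in U.\tag{3}$$

These are the coefficient spaces of [14, Lemma 1]. There $S$ is expanded around an admissible trajectory, which gives the same class by Hölder's inequality. The dual problem $(D_\infty)$ has the value

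$$d(x_0)=\sup_{S\in Y}\,\bigl(-S(0,x_0)\bigr).$$

For $S\in Y$ and $x\in W^{1,n}_{p,\nu}$, Hölder's inequality also shows that $t\mapsto S(t,x(t))$ belongs to $W_1^1$. Therefore

$$\lim_{T\to\infty}S(T,x(T))=0\quad\text{for all }x\in W^{1,n}_{p,\nu}.\tag{4}$$

For $k\ge2$ let $Y_k$ be the set of all polynomials in $\xi$ of degree at most $k$ that have locally absolutely continuous coefficients and satisfy (3) and (4). Let $d_k(x_0)$ be the corresponding dual value. Along any solution of the state equation, (3) gives

$$S(t_2,x(t_2))-S(t_1,x(t_1))\le\int_{t_1}^{t_2}f(t,x,u)\,\nu\,dt.\tag{5}$$

Since $Y\subset Y_k$, we obtain $d(x_0)\le d_k(x_0)\le V(x_0)$.

## 3 Duality Theory

We introduce the compact sets

$$\mathcal C=\operatorname{conv}\{vv^T: v\in U\},\qquad \mathcal U=\{(K,M): K\in\mathbb R^{r\times n},\ M\in\mathcal C,\ KK^T\preceq M\}.$$

**Lemma 1.** *Let $(K,M)\in\mathcal U$.*

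*(a) $K\theta\in U$ for every unit vector $\theta$.*

*(b) There are random vectors $v\in U$ and $z\in\mathbb R^n$ with mean zero such that $\mathbb E\,vv^T=M$, $\mathbb E\,vz^T=K$ and $\mathbb E\,zz^T=I$.*

*Proof.* For $b\in\mathbb R^r$ we have $(b^TK\theta)^2\le b^TMb\le h_U(b)^2$, which proves (a).

For (b), take a symmetrically distributed $v\in U$ with $\mathbb E\,vv^T=M$, independent of $g$. Let $M^+$ be the pseudoinverse of $M$. From $KK^T\preceq M$ we get $MM^+K=K$ and $K^TM^+K\preceq I$. The vector $z=K^TM^+v+(I-K^TM^+K)^{1/2}g$ has the required properties. □

The *matrix problem* is to minimize

$$\hat J(X,K,M)=\int_0^\infty\bigl(\operatorname{tr}X^TFX+2\operatorname{tr}X^TNK+\operatorname{tr}RM\bigr)\,\nu\,dt$$

over measurable controls $(K(t),M(t))\in\mathcal U$, where

$$\dot X=AX+BK,\qquad X(0)=x_0e_1^T\in\mathbb R^{n\times n}.$$

We denote its value by $\hat V(x_0)$. The next proof passes through second moments, a familiar device for problems without control constraints [2, 15].

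**Theorem 1.** *For every $x_0$ we have $\hat V(x_0)\le d(x_0)$. Moreover, $\hat V(0)=d(0)$.*

*Proof.* Let $x_0=0$ and $S\in Y$, and let $(X,K,M)$ be admissible. For almost every $t$ we take $(v,z)$ from Lemma 1(b), put $\xi=X(t)z$ in (3) and take expectations. The linear terms disappear, and we find that the derivative of $a+\frac12\operatorname{tr}X^TQX$ is at most the integrand of $\hat J$. This function tends to zero by (A3). Integration gives $-S(0,0)\le\hat J$, so $d(0)\le\hat V(0)$.

We now prove $\hat V(x_0)\le d(x_0)$ for arbitrary $x_0$.

*Step 1: a Lagrange multiplier.* Consider pairs of symmetric matrix functions $P\in C^1(\Omega)$, $\Lambda\in C(\Omega)$ with $|P|+|\dot P|+|\Lambda|\le C\nu$. Put $\sigma(\Lambda)=\max_{v\in U}v^T\Lambda v$ and

$$G=\begin{pmatrix}F&N\\N^T&R\end{pmatrix},\qquad \mathcal L(P,\Lambda)=\nu G-\begin{pmatrix}\dot P+A^TP+PA&PB\\B^TP&-\Lambda\end{pmatrix},$$

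$$\varphi(P,\Lambda)=-x_0^TP(0)x_0-\int_0^\infty\sigma(\Lambda)\,dt.$$

If $\mathcal L(P,\Lambda)\succeq0$ on $\Omega$, then

$$S(t,\xi)=\xi^TP(t)\xi+\int_t^\infty\sigma(\Lambda(s))\,ds\tag{6}$$

belongs to $Y$, and $-S(0,x_0)=\varphi(P,\Lambda)$. Hence the supremum $d_0$ of $\varphi$ over these pairs satisfies $d_0\le d(x_0)<\infty$.

The function $P_0(t)=c\int_t^\infty\nu(s)\Phi(s,t)^T\Phi(s,t)\,ds$ is $O(\nu)$ by (A3), and it solves $\dot P_0+A^TP_0+P_0A=-c\nu I$. Put $\Lambda_0=c'\nu I$. Choosing first $c$ and then $c'$ large, we achieve $\mathcal L(P_0,\Lambda_0)\succeq\nu I$.

Let $\mathcal E$ be the space of continuous symmetric matrix functions $E$ with finite norm $\sup|E|/\nu$. Then $\mathcal L(P_0,\Lambda_0)$ is an interior point of the positive semidefinite cone of $\mathcal E$. Since $\varphi$ is concave and $\mathcal L$ is affine, the multiplier theorem under Slater's condition [10, §8.3] yields a positive continuous linear functional $\ell$ on $\mathcal E$ with

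$$\varphi(P,\Lambda)+\ell(\mathcal L(P,\Lambda))\le d_0\quad\text{for all pairs }(P,\Lambda).\tag{7}$$

*Step 2: second moments.* On compactly supported functions, $\ell$ is represented by a positive semidefinite matrix measure

$$Z=\begin{pmatrix}\Sigma&\Gamma^T\\\Gamma&M\end{pmatrix},\qquad\int\nu\operatorname{tr}dZ\le\ell(\nu I)<\infty.$$

Let $\psi_T$ be translates of one smooth cutoff function with values in $[0,1]$, equal to $1$ on $[0,T]$ and to $0$ on $[T+1,\infty)$. If $E\in\mathcal E$ is positive semidefinite outside a compact set, then $\ell(E)\ge\ell(\psi_TE)$ for large $T$. Hence $\ell(E)\ge\int\langle E,dZ\rangle$.

Let $(P,\Lambda)$ have compact support in $\Omega$. We insert $(P,\Lambda)+(1-\psi_T)(P_0,\Lambda_0)$ into (7), apply the last inequality, and let $T\to\infty$. Dominated convergence gives

$$\varphi(P,\Lambda)+\int\langle\mathcal L(P,\Lambda),dZ\rangle\le d_0.$$

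Here $P$ may be multiplied by any real number and $\Lambda$ by any positive number. It follows that

$$\int\nu\,\langle G,dZ\rangle\le d_0,\qquad\int\langle\Lambda,dM\rangle\le\int\sigma(\Lambda)\,dt,\tag{8}$$

$$\int\langle\dot P,d\Sigma\rangle=-\int\langle P,d\Xi\rangle,\qquad\Xi:=x_0x_0^T\delta_0+A\Sigma+\Sigma A^T+B\Gamma+\Gamma^TB^T.\tag{9}$$

Since $\sigma$ is the support function of $\mathcal C$, the second inequality in (8) shows that $M$ has a density with $M(t)\in\mathcal C$ a.e. The singular part of $Z$ is positive semidefinite and has a zero lower right block, so $\Gamma$ has a density too. By Fubini's theorem, (9) says that $\Sigma$ has the density $\Xi([0,t])$. Passing to densities, we conclude that $\Sigma$ is locally absolutely continuous and

$$\dot\Sigma=A\Sigma+\Sigma A^T+B\Gamma+\Gamma^TB^T,\qquad\Sigma(0)=x_0x_0^T,\qquad Z(t)\succeq0\ \text{ a.e.}\tag{10}$$

*Step 3: factorization.* For $0<\varepsilon\le1$ the matrix $\Sigma_\varepsilon=\Sigma+\varepsilon\Phi(t,0)\Phi(t,0)^T$ is positive definite and solves the differential equation in (10). Choose an orthogonal matrix $O$ with $(x_0x_0^T)^{1/2}O=x_0e_1^T$, and let $X$ solve

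$$\dot X=\tilde AX,\qquad\tilde A=A+B\Gamma\Sigma_\varepsilon^{-1},\qquad X(0)=(x_0x_0^T+\varepsilon I)^{1/2}O.$$

Both $XX^T$ and $\Sigma_\varepsilon$ solve $\dot E=\tilde AE+E\tilde A^T$ with the same initial value, so they coincide. For $K=\Gamma\Sigma_\varepsilon^{-1}X$ we obtain

$$\dot X=AX+BK,\qquad KX^T=\Gamma,\qquad KK^T=\Gamma\Sigma_\varepsilon^{-1}\Gamma^T\preceq M.$$

The last relation is the Schur complement inequality. Thus $(K,M)\in\mathcal U$ a.e., and (8) gives $\hat J(X,K,M)\le d_0+O(\varepsilon)$.

We keep the control $(K,M)$ and replace $X(0)$ by $x_0e_1^T$. This changes $X(t)$ by $O(\sqrt\varepsilon\,e^{\alpha t})$ and $\hat J$ by $O(\sqrt\varepsilon)$. Letting $\varepsilon\to0$ gives $\hat V(x_0)\le d_0\le d(x_0)$. □

## 4 The Gap for Indefinite Integrands

**Theorem 2.** *For every $x_0$,*

$$V(x_0)+(n-1)V(0)\le d(x_0)\le V(x_0).$$

*Proof.* Let $(X,K,M)$ be admissible for the matrix problem. By Lemma 1(a), the columns $(Xe_i,Ke_i)$ solve (2), with initial state $x_0$ for $i=1$ and $0$ for $i>1$. Since $R\succeq0$, we have $\operatorname{tr}RM\ge\operatorname{tr}K^TRK$. Therefore

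$$\hat J(X,K,M)\ge\sum_{i=1}^nJ(Xe_i,Ke_i)\ge V(x_0)+(n-1)V(0),$$

and Theorem 1 applies. □

**Corollary 1.** *If $n=1$ or $V(0)=0$, then $d(x_0)=V(x_0)$ for all $x_0$.*

For $x_0=0$, Theorem 2 reads $nV(0)\le d(0)$. We show that the factor $n$ cannot be lowered, even with dual variables of higher degree. Fix a smooth function $\chi\ge0$ with support in $(0,1)$ and integral $1$, and put $\chi_j(t)=\chi(t-j+1)$.

**Theorem 3.** *Let $n\ge1$, $k\ge2$ and $c<n$, and let $U$ satisfy (A2). There is a problem $(P_\infty)$ with $A=0$ and smooth coefficients such that $V(0)<0$ and $d_k(0)<c\,V(0)$.*

*Proof.* Choose $b\in\mathbb R^r$ with $h_U(b)=1$. The data will depend on $v$ only through $b^Tv$, which ranges over $[-1,1]$. We may therefore assume $U=[-1,1]$.

Let $0<\delta<1$. Taking sufficiently many orthonormal bases together, we find unit vectors $b_1,\dots,b_m$ with

$$\frac1m\sum_{j=1}^mb_jb_j^T=\frac1nI,\qquad\max_j|b_j^T\eta|\ge(1-\delta)|\eta|\quad\text{for all }\eta\in\mathbb R^n.\tag{11}$$

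Let $0<\varepsilon<n(1-\delta)^2/m$, $\lambda=n(1+\varepsilon)$, $\beta=\lambda/\varepsilon^2$ and $L\ge\sqrt n$. Define

$$B=L\sum_{i=1}^n\chi_ie_i+\frac1m\sum_{j=1}^m\chi_{n+j}b_j,\qquad \nu f=\Bigl(\beta L^2\sum_{i=1}^n\chi_i+\frac1m\sum_{j=1}^m\chi_{n+j}\Bigr)v^2-\lambda\chi_{n+m+1}|\xi|^2.$$

On $[0,n]$ the state can be moved far away at a high price. This option hardly affects the primal value, but it will force the dual variables to be almost quadratic.

*The primal value.* For an admissible pair with $x(0)=0$, put $\zeta=x(n)$, $v_j=\int\chi_{n+j}u\,dt$ and $\eta=\lambda x(n+m)$. Then $x(n+m)=\zeta+\frac1m\sum v_jb_j$, and

$$\lambda|x(n+m)|^2=2\eta^Tx(n+m)-|\eta|^2/\lambda.$$

Jensen's inequality gives

$$-J\le\bigl(2\eta^T\zeta-\beta|\zeta|^2\bigr)+\frac1m\sum_{j=1}^m\bigl(2v_j\,b_j^T\eta-v_j^2\bigr)-\frac{|\eta|^2}\lambda.$$

The first bracket is at most $|\eta|^2/\beta$. For $|v|\le1$ we have $2sv-v^2\le s^2-(|s|-1)_+^2$. Using (11) and $1/\beta+1/n-1/\lambda=\varepsilon/n$, we obtain

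$$-V(0)\le\max_{s\ge0}\Bigl(\frac\varepsilon ns^2-\frac1m\bigl((1-\delta)s-1\bigr)_+^2\Bigr)=\frac{\varepsilon}{n(1-\delta)^2-m\varepsilon}.\tag{12}$$

This bound does not depend on $L$.

*The dual value.* Let $S\in Y_k$ satisfy $S(0,0)\le\varepsilon$. Every $\xi\in[-L,L]^n$ can be reached from $0$ at time $n$ with cost $\beta|\xi|^2$. It can then be kept fixed with $u=0$, and $f(t,\xi,0)\le0$. Hence (4) and (5) give

$$0\le S(t,\xi)\le\varepsilon+\beta|\xi|^2\quad(t\ge n),\qquad S(n+m,\xi)\ge\lambda|\xi|^2\tag{13}$$

for these $\xi$. In particular, the polynomials $\xi\mapsto L^{-2}S(t,L\xi)$, $t\ge n$, are bounded by $\varepsilon+n\beta$ on $[-1,1]^n$. All norms on the space of polynomials of degree at most $k$ are equivalent. Therefore the coefficients of $S(t,\cdot)$ of degree three or more are $O(1/L)$, uniformly in $t\ge n$ and in $S$.

Complete $b_j$ to an orthonormal basis, and let $z_j$ be the sum of the basis vectors with independent uniform signs. Then

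$$\mathbb Ez_j=0,\qquad\mathbb Ez_jz_j^T=I,\qquad|z_j|=\sqrt n,\qquad b_j^Tz_j=\pm1.$$

Put $X_j=\frac1m\sum_{i\le j}b_ib_i^T$, so that $X_0=0$ and $X_m=I/n$. On $[n+j-1,n+j]$ the constant control $b_j^Tz_j$ steers $X_{j-1}z_j$ to $X_jz_j$ with cost $1/m$. By (5),

$$\mathbb E\,S(n+j,X_jz_j)\le\mathbb E\,S(n+j-1,X_{j-1}z_j)+\frac1m.$$

For $j<m$, the vectors $X_jz_j$ and $X_jz_{j+1}$ have the same first and second moments, and their lengths are at most $\sqrt n$. The corresponding expectations of $S(n+j,\cdot)$ therefore differ by $O(1/L)$. Summing over $j$ and using (13), we get

$$1+\varepsilon=\lambda\,\mathbb E|X_mz_m|^2\le S(n,0)+1+O(1/L)\le S(0,0)+1+O(1/L).$$

For large $L$ it follows that every $S\in Y_k$ satisfies $S(0,0)\ge(1-\delta)\varepsilon$. Thus $d_k(0)\le-(1-\delta)\varepsilon$.

By Theorem 2, $nV(0)\le d_k(0)<0$. Together with (12) this gives

$$\frac{d_k(0)}{V(0)}\ge(1-\delta)\bigl(n(1-\delta)^2-m\varepsilon\bigr).$$

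The right-hand side exceeds $c$ if we choose first $\delta$ and then $\varepsilon$ small. □

*Remark.* The estimate of the dual value uses (4) and (5) only along admissible trajectories. Theorem 3 therefore remains true if (3) is imposed only on the reachable set. The problem constructed depends on $k$, so there is no conflict with the convergence results of [8, 9].

*Remark.* No bound of this kind holds for general integrands. Take $n=1$, $U=[-1,1]$, $\dot x=\chi_1u$ and $\nu f=-\chi_2(|\xi|-1)_+^2$. Then $V(0)=0$. For $S\in Y$ we have $S(1,\xi)\ge(|\xi|-1)_+^2$, whence $a(1)\ge0$ and $Q(1)\ge2$. By (5), $S(0,0)\ge\frac12(S(1,1)+S(1,-1))\ge1$, so $d(0)\le-1$.

## 5 The Gap for Concave Integrands

We call $(P_\infty)$ *concave* if $N=0$, $R=0$ and $F\preceq0$. Such a problem asks for the largest discounted output energy that a bounded input can produce.

### 5.1 Auxiliary Results

For a symmetric compact convex set $W\subset\mathbb R^n$ put

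$$w(W)=\int h_W(\theta)\,d\theta,\qquad e(W)^2=\frac1n\inf\{\operatorname{tr}D: D\succ0,\ \eta^TD^{-1}\eta\le1\text{ for all }\eta\in W\}.$$

Thus $w(W)$ is half the mean width of $W$, and $e(W)$ is the infimum of the quadratic mean of the semi-axes over all centred ellipsoids containing $W$. The constant we need is

$$\kappa_n(U)=\sup\Bigl\{\frac{e(BU)^2}{w(BU)^2}: B\in\mathbb R^{n\times r},\ BU\ne\{0\}\Bigr\}.$$

**Lemma 2.** *For $B\in\mathbb R^{n\times r}$ and $W=BU$,*

$$\sqrt n\,e(W)=\max_{(K,M)\in\mathcal U}\operatorname{tr}BK\le\sup\{\mathbb E\,h_W(z):\mathbb E\,zz^T=I\}.\tag{14}$$

*Proof.* The condition $KK^T\preceq M$ means $K=M^{1/2}T$ with a contraction $T$. For fixed $M$ the maximum of $\operatorname{tr}BK$ is therefore

$$\operatorname{tr}(BMB^T)^{1/2}=\inf_{D\succ0}\tfrac12\bigl(\operatorname{tr}D+\operatorname{tr}D^{-1}BMB^T\bigr).$$

The expression under the infimum is convex in $D$ and affine in $M$, and $\mathcal C$ is compact and convex. By the minimax theorem, the maximum over $M$ equals

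$$\inf_{D\succ0}\tfrac12\bigl(\operatorname{tr}D+\max_{\eta\in W}\eta^TD^{-1}\eta\bigr).$$

Optimizing over positive multiples of $D$ gives $\sqrt n\,e(W)$. The inequality in (14) follows from Lemma 1(b), since $\operatorname{tr}BK=\mathbb E\,z^TBv$. □

*Remark.* In Banach space terms, $\sqrt n\,e(BU)$ is a 2-summing norm and $\kappa_n(U)$ is a variant of a squared Gaussian cotype 2 constant, see [19]. We shall not use this.

To evaluate $\kappa_n(U)$, put

$$\gamma(n)=\frac{(\mathbb E|g|)^2}n=\frac2n\Bigl(\frac{\Gamma((n+1)/2)}{\Gamma(n/2)}\Bigr)^2,\qquad c_n=\int|\theta_1|\,d\theta,\qquad\mu_j=\mathbb E\max_{i\le j}|g_i|.$$

The number $\gamma(n)$ is the constant of [5, 6]. We have $\gamma(n)<1$, $\gamma(n)\to1$ and $\mu_j\sim\sqrt{2\ln j}$. Integration in polar coordinates gives

$$\frac1{nc_n^2}=\frac\pi2\gamma(n),\qquad\mathbb E\,h_W(g)=\sqrt{n\gamma(n)}\,w(W).$$

A centred *zonoid* is a set with support function $\int|s^T\eta|\,d\tau(s)$, where $\tau$ is a finite measure on the sphere. Centred boxes, centred ellipsoids and all symmetric compact convex sets of dimension at most two are zonoids, and so are linear images of zonoids [18].

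**Lemma 3.** *(a) $\kappa_n(U)\ge\frac\pi2\gamma(n)$, with equality if $U$ is a zonoid or $\min(n,r)\le2$.*

*(b) If $U=\{v\in\mathbb R^r:\sum|v_i|\le1\}$ and $r\le n$, then $\kappa_n(U)=\gamma(n)\,r/\mu_r^2$.*

*(c) The supremum of $\kappa_n(U)$ over all $r$ and $U$ is finite, and it is asymptotic to $n/(2\ln n)$ as $n\to\infty$.*

*Proof.* (a) A suitable $B$ of rank one maps $U$ onto a segment $[-b,b]$, for which $e=|b|/\sqrt n$ and $w=c_n|b|$. This gives the lower bound. If $W=BU$ is a zonoid and $\mathbb E\,zz^T=I$, then

$$\mathbb E\,h_W(z)\le\int|s|\,d\tau(s)=w(W)/c_n.$$

Now (14) gives the upper bound.

For (b) and (c) we use that, for orthonormal vectors $o_1,\dots,o_j$,

$$\mathbb E\,h_W(g)\ge\mathbb E\max_{i\le j}h_W(o_i)\,|g_i|.\tag{15}$$

To see this, expand $g$ in an orthonormal basis containing the $o_i$ and condition on the moduli of the coordinates. For each $i$, apply Jensen's inequality to the signs of all coordinates but the $i$-th.

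(b) For $v\in U$ we have $vv^T\preceq\operatorname{diag}(|v_i|)$. Hence every $(K,M)\in\mathcal U$ satisfies $K=\operatorname{diag}(s_i)\,T$ with $\sum s_i^2\le1$ and a contraction $T$. Since $r\le n$, a linear function of $T$ attains its maximum at a matrix with orthonormal rows $o_i^T$. By (14), there are thus orthonormal $o_i$ with

$$n\,e(W)^2\le\sum_{i\le r}h_W(o_i)^2.$$

Ambrus [1, Theorem 1] proved that $\mathbb E\max_{i\le r}|a_ig_i|\ge\mu_r|a|/\sqrt r$ for all $a\in\mathbb R^r$. With (15), this yields $e(W)^2\le\gamma(n)\,r\,w(W)^2/\mu_r^2$. Equality holds when $B$ is the inclusion of $\mathbb R^r$ in $\mathbb R^n$, because then $n\,e(W)^2\ge r$ and $\mathbb E\,h_W(g)=\mu_r$.

(c) The lower bound follows from (b) with $r=n$. For the upper bound we use a basis of Dvoretzky–Rogers type. Let $o_i$ maximize $h_W$ among the unit vectors orthogonal to $o_1,\dots,o_{i-1}$, and put $a_i=h_W(o_i)$. Split $z$ into its components in the span of $o_1,\dots,o_j$ and in the orthogonal complement. Then (14) gives

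$$\sqrt n\,e(W)\le a_1\sqrt j+a_j\sqrt n.$$

By (15), both $a_1\mu_1$ and $a_j\mu_j$ are at most $\sqrt n\,w(W)$. Hence

$$\frac{e(W)}{w(W)}\le\frac{\sqrt j}{\mu_1}+\frac{\sqrt n}{\mu_j}.$$

It remains to take $j=\lceil n/\ln^2n\rceil$ for large $n$. □

### 5.2 The Main Result on Concave Problems

**Theorem 4.** *For every concave problem and every $x_0$,*

$$\kappa_n(U)\,V(x_0)\le d(x_0)\le V(x_0).$$

*For each $n$ and each $U$, the constant $\kappa_n(U)$ cannot be replaced by a smaller one, even for problems with $x_0=0$, $A=0$ and smooth coefficients.*

*Proof.* We turn a matrix control into a family of ordinary controls indexed by the sphere. This adapts the rounding idea of [13, 16] to a general control set.

Put $c=\kappa_n(U)^{-1/2}$ and

$$\mathcal R=\Bigl\{\sqrt n\int v(\theta)\,\theta^T\,d\theta:\ v\text{ measurable with values in }U\Bigr\}.$$

This set is convex, and it is compact by weak compactness in $L_2$. Pointwise maximization gives $\max_{K\in\mathcal R}\operatorname{tr}BK=\sqrt n\,w(BU)$ for every $B\in\mathbb R^{n\times r}$. By Lemma 2 and the separation theorem, $cK\in\mathcal R$ whenever $(K,M)\in\mathcal U$.

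Let $(X,K,M)$ be admissible for the matrix problem. Since $\hat J$ is continuous under uniform convergence of the control, we may assume that the control takes finitely many values. Then there is a jointly measurable family $u_\theta(t)\in U$ with

$$\sqrt n\int u_\theta(t)\,\theta^T\,d\theta=cK(t).$$

Put $s(\theta)=c\,(\sqrt n\,c_n)^{-1}\operatorname{sign}\theta_1$. By Lemma 3(a) we have $|s|\le1$, and $\sqrt n\int s(\theta)\,\theta\,d\theta=ce_1$. Let $x_\theta$ be the trajectory with control $u_\theta$ and initial state $s(\theta)x_0$. By linearity,

$$\sqrt n\int x_\theta(t)\,\theta^T\,d\theta=cX(t).$$

The functions $\sqrt n\,\theta_i$ are orthonormal. Bessel's inequality therefore gives

$$\int|(-F)^{1/2}x_\theta|^2\,d\theta\ge c^2\,|(-F)^{1/2}X|^2$$

at every time, so that $\int J(x_\theta,u_\theta)\,d\theta\le c^2\hat J(X,K,M)$.

The function $V$ is even, and it is concave as an infimum of concave functions. Hence $J(x_\theta,u_\theta)\ge V(s(\theta)x_0)\ge V(x_0)$. We conclude that $V(x_0)\le c^2\hat V(x_0)$, and Theorem 1 gives the asserted bound.

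To prove sharpness, fix $B_0$ with $W=B_0U\ne\{0\}$, and let $\varepsilon>0$. We apply the law of large numbers to Haar distributed orthogonal matrices. By equicontinuity in $\theta$, it provides orthogonal matrices $O_1,\dots,O_m$ with

$$\frac1m\sum_{j=1}^mh_W(O_j^T\theta)\le w(W)+\varepsilon\quad\text{for all }|\theta|=1.$$

Consider the concave problem

$$A=0,\qquad B=\frac1m\sum_{j=1}^m\chi_jO_jB_0,\qquad\nu f=-\chi_{m+1}|\xi|^2,\qquad x_0=0.\tag{16}$$

Here $J=-|x(m)|^2$, and $\theta^Tx(m)\le w(W)+\varepsilon$ for all unit vectors $\theta$. Hence

$$-(w(W)+\varepsilon)^2\le V(0)<0.\tag{17}$$

By Lemma 2 there is $(K_0,M_0)\in\mathcal U$ with $\operatorname{tr}B_0K_0=\sqrt n\,e(W)$. Use the matrix control $(K_0O_j^T,M_0)$ on $[j-1,j]$. Then $\operatorname{tr}X(m)=\sqrt n\,e(W)$, and so $|X(m)|^2\ge e(W)^2$. Theorem 1 gives $d(0)=\hat V(0)\le-e(W)^2$. Consequently

$$\frac{d(0)}{V(0)}\ge\frac{e(W)^2}{(w(W)+\varepsilon)^2},$$

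which can be made arbitrarily close to $\kappa_n(U)$. □

**Corollary 2.** *Let $U$ be a zonoid, for instance a centred box or ball. The supremum of $d(x_0)/V(x_0)$ over all concave problems in $\mathbb R^n$ with $V(x_0)\neq0$ is*

$$\frac\pi n\Bigl(\frac{\Gamma((n+1)/2)}{\Gamma(n/2)}\Bigr)^2<\frac\pi2.$$

*For $n=2$ the supremum is $\pi^2/8$ for every $U$ satisfying (A2).*

*Proof.* Combine Theorem 4 with Lemma 3(a). □

By Lemma 3(c), the worst ratio over all control sets has the order $n/\ln n$. No fixed degree changes this order.

**Theorem 5.** *Let $n\ge2$ and $k\ge2$. There is a concave problem whose control set is a polytope in $\mathbb R^n$ such that $V(0)<0$ and*

$$\frac{d_k(0)}{V(0)}>\max\Bigl\{1,\ \frac n{2k\ln(2n+2)}\Bigr\}.$$

*Proof.* By Carathéodory's theorem there is a random unit vector $\zeta$ that has the same moments up to degree $k$ as $\theta$ and takes at most $\binom{n+k}k\le(n+1)^k$ values. Let $U$ be the convex hull of these values and their negatives. Since $U$ is a polytope in the unit ball, $w(U)<1$. The standard estimate $\int e^{s\theta_1}d\theta\le e^{s^2/(2n)}$ gives

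$$w(U)^2\le\frac2n\ln\bigl(2(n+1)^k\bigr)<\frac{2k}n\ln(2n+2).$$

Consider (16) with $B_0=I$, and let $S\in Y_k$. On $[j-1,j]$ the constant control $\zeta$ steers $\frac{j-1}mO_j\zeta$ to $\frac jmO_j\zeta$ at no cost. The vector $O_j\zeta$ also has the moments of $\theta$ up to degree $k$. Taking expectations in (5), we get

$$\int S\bigl(j,\tfrac jm\theta\bigr)\,d\theta\le\int S\bigl(j-1,\tfrac{j-1}m\theta\bigr)\,d\theta.$$

By (4) and (5), $S(m,\xi)\ge|\xi|^2$ for all $\xi$. Hence $S(0,0)\ge1$ and $d_k(0)\le-1$. The assertion follows from (17) with $\varepsilon$ small. □

*Remark.* A drift in (2) and terms of degree zero and one in $f$, all with bounded continuous coefficients, can be included by adjoining a state $x_{n+1}\equiv1$. The proof of Theorem 1 uses only functions of the form (6), and their restrictions to $\xi_{n+1}=1$ belong to $Y$. The gap is then at most $n|V(0)|$, where $V(0)$ refers to the problem without the additional terms. For integrands $f=-|H(t)\xi-\hat x(t)|^2$ with $H$ and $\hat x$ bounded and continuous, the ratio is at most $\kappa_{n+1}(U)$.

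### 5.3 An Example

We consider undamped oscillators whose discounted energy is to be maximized:

$$\int_0^\infty-|x(t)|^2e^{-\rho t}\,dt\to\min,\qquad\dot x=\omega A_0x+Bu,\quad u\in[-1,1]^r,\quad x(0)=0.$$

Here $B\neq0$ is constant, $A_0$ is skew-symmetric with $e^{2\pi A_0}=I$, and $\omega>0$. Put $W=BU$ and

$$\bar w=\max_{|\theta|=1}\frac1{2\pi}\int_0^{2\pi}h_W(e^{-sA_0}\theta)\,ds.$$

Every trajectory satisfies

$$|x(t)|\le\max_{|\theta|=1}\int_0^th_W(e^{-\omega sA_0}\theta)\,ds\le\bar w\,(t+2\pi/\omega).$$

Choose $(K_0,M_0)\in\mathcal U$ with $\operatorname{tr}BK_0=\sqrt n\,e(W)$. The matrix control $(K_0e^{\omega tA_0},M_0)$ yields $\operatorname{tr}(e^{-\omega tA_0}X(t))=t\sqrt n\,e(W)$, hence $|X(t)|\ge t\,e(W)$. By Theorem 1,

$$\liminf_{\omega\to\infty}\frac{d(0)}{V(0)}\ge\frac{e(W)^2}{\bar w^2}.\tag{18}$$

For a single oscillator take $n=2$, $r=1$, $A_0=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$ and $B=e_2$. Then $e(W)^2=1/2$ and $\bar w=2/\pi$. By (18) and Corollary 2, the ratio tends to $\pi^2/8$.

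To approach $\pi/2$, fix $m$ and $\varepsilon>0$. By the law of large numbers there are $r$ and unit vectors $b_1,\dots,b_r\in\mathbb R^m$ with

$$\frac1r\sum_{j=1}^r|b_j^T\eta|\le(c_m+\varepsilon)|\eta|\quad\text{for all }\eta\in\mathbb R^m.$$

Take the state space $(\mathbb C^m)^r$, of real dimension $n=2mr$. Let $A_0$ multiply the $l$-th block by $il$, $l=1,\dots,r$, and let the $j$-th column of $B$ have the blocks $e^{2\pi ilj/r}b_j$.

The columns of $B$ are orthogonal and have length $\sqrt r$. Hence $(B^T/\sqrt r,I)\in\mathcal U$, and Lemma 2 gives $e(W)^2\ge r^3/n=r^2/(2m)$.

For a unit vector $\theta$ with blocks $\theta^{(l)}$, put $\phi(s)=\operatorname{Re}\sum_le^{-ils}\theta^{(l)}$. The mean of $|\phi|^2$ over a period is $1/2$, and

$$h_W(e^{-sA_0}\theta)=\sum_{j=1}^r\bigl|b_j^T\phi(s+2\pi j/r)\bigr|.$$

The shifts do not affect the mean over a period, so $\bar w\le r(c_m+\varepsilon)/\sqrt2$. The right-hand side of (18) is therefore at least $1/(m(c_m+\varepsilon)^2)$. As $\varepsilon\to0$ this tends to $\frac\pi2\gamma(m)$, which tends to $\pi/2$ as $m\to\infty$.

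Thus $\pi/2$ is the best dimension-free constant for box constraints even among autonomous concave problems. The best constant for autonomous problems of a fixed dimension $n\ge3$ is not determined here.
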